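# Solving No-Limit Poker Endgames in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

No-limit poker is large mainly because of its betting. A single round already has a number of betting sequences exponential in a power of the stack size $S$, so solvers keep a few bet sizes and discard the rest. In this paper, we show that the complete round can be solved without building its tree. We consider a final round with unlimited raises, in which hands are independent, arbitrarily distributed, and never tie. We prove that, after the opening action, every raise below one sixteenth of the pot other than an all-in can be removed with no loss. This yields exact equilibria in time $S^{O(\log S)}$. We also prove that the influence of deep stacks decays polynomially. This yields equilibria accurate to an $\epsilon$ fraction of the initial pot in time $2^{O(\log^2(1/\epsilon))}$ times a polynomial in the input length, however deep the stacks are.

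## 1 Introduction

A poker game is large for two reasons, its cards and its bets. Zinkevich, Johanson, Bowling, and Piccione [1] proved that the number of iterations needed by counterfactual regret minimization does not depend on the cards. Their bound is still polynomial in the number of betting sequences, and every iteration traverses them all. In limit poker this allowed them to keep the whole betting structure, which they note is a significant improvement over restricting it. In no-limit poker, where the competition game has more than $10^{160}$ states [2], keeping it is impossible. One round with $S$ chips has $2^{\Theta(S)}$ betting sequences when the initial pot is fixed, and $2^{\Theta(\sqrt S)}$ under the usual minimum-raise rule.

Exact methods solve a linear program at least as large as the betting tree [3, 4]. Lossless abstraction is available for cards [5], but the abstraction of bets has been lossy. Programs choose a menu of sizes and treat other bets by translation [6] or by solving again during play [7]. Translation can leave them highly exploitable [8]. Discretization has error bounds [9], but the tree over a fine grid is again exponential. Analytical work on the model of von Neumann [10] has solved games with one bet of variable size [11, 12], and games with repeated raises of prescribed size [13, 14]. We know of no earlier quasi-polynomial algorithm when both the number and the sizes of the raises are free.

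In this paper we give such algorithms. They rest on two structural results: small raises are never needed, and very large pots can be avoided at little cost. Both results hold separately for every hand the opponent might have. They concern the last betting round with independent hands and no ties, and so do not cover all of Texas Hold'em. We first describe the game, then state the structural results, and then apply them to computing equilibria.

## 2 No-Limit Endgames, Nash Equilibria, and Hand Values

We describe betting by each player's **total**, the number of chips that player has committed. A check counts as a call and a bet counts as a raise.

**Definition 1** *A **no-limit endgame** is a two-player zero-sum game with the following components:*

- *Integers $1\le c<S$. Both totals start at $c$ and cannot exceed the **stack** $S$.*
- *Two private **hands**. These are independent real random variables with known, possibly different, distributions. They are equal with probability zero.*
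- *Public, alternating actions, starting with player 1. A player whose opponent's total is $d$ may **fold** and lose her own total, **call** by bringing her total to $d$, or **raise** her total to a legal integer $e\in(d,S]$. Any call other than the first action of the game ends in a showdown, where the higher hand wins $d$.*
- *A raising rule. Under the **free** rule all raises are legal. Under the **standard** rule, $e<S$ is legal if the increment $e-d$ is at least the previous increment and at least a fixed blind $B\le c$. The **all-in** raise $e=S$ is always legal.*

Both rules have the following property.

> **(R)** The all-in raise and every raise to $e\in[2d,S]$ are legal. The legality of a raise to $e<S$ depends only on $e$ and the preceding actions.

Every decision node of the betting tree except the root is **closing**, meaning that a call ends the game. The **stake** of such a node is the total of the player who is not acting.

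### 2.1 Strategies

A strategy gives a distribution over actions as a measurable function of the node and the player's hand. We study the strategy of one player, the **defender**, against best responses of the other, the **attacker**. Either player can be the defender.

The defender's **range** at a node $v$ is her hand distribution, weighted by the probability that her own actions lead to $v$. Its total weight is the **mass** $m_v$. She may use a private uniform random number to order equal hands of her own. We can therefore treat ranges as atomless, and speak of her best hands of any given mass.

### 2.2 Nash Equilibrium

A pair of strategies is an **$\epsilon$-Nash equilibrium** if neither player gains more than $\epsilon$ by deviating. The game has a value and optimal strategies by Sion's theorem [15]. Indeed, the maps from hands to realization plans form weak-\* compact convex sets, on which the payoff is bilinear and separately continuous. So it suffices to minimize the attacker's best-response payoff, once for each choice of defender.

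### 2.3 Hand Values

Fix the defender's strategy. By independence, an attacking hand matters at $v$ only through the mass $r\in[0,m_v]$ of the range that beats it. Let $V_v(r)$ be its best-response payoff from $v$, integrated over the range without normalizing. This is its counterfactual best-response value. We define it for every $r\in[0,m_v]$, whether or not the attacker can hold such a hand.

At a showdown for $d$ chips, $V_v(r)=d(m_v-2r)$. At an attacker's node, $V_v$ is the maximum over the children. At a defender's node, $V_v(r)=\sum_a V_{va}(r_a)$, where $r_a$ is the part of her best mass $r$ that takes action $a$. Each $V_v$ is nonincreasing and $2S$-Lipschitz.

## 3 Betting Abstraction

At a closing node with stake $d$, call a raise to $e$ **small** if $e<\min(9d/8,S)$. The **reduced game** is obtained by deleting all small raises. It satisfies (R).

**Theorem 2** *Every strategy in the reduced game extends to the full game without increasing the best-response value of any attacking hand. Consequently the two games have the same value, and for every $\epsilon\ge0$, each $\epsilon$-Nash equilibrium of the reduced game extends to one of the full game.*

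Appendix A.1 gives the proof and the extension in closed form. The idea is that a small raise wins little from worse hands but gives the defender another turn. She uses it to re-raise with her best hands and some bluffs. This costs the attacker's middling hands more than the raise won. It helps his best hands, but those could have earned even more with a large raise.

The calling and bluffing ratios we use are classical [11, 14], and poker players have long advised against reopening the betting with a small bet. Theorem 2 turns that advice into an exact statement, with one constant for all ranges and stacks.

A play of the reduced game has at most $3+\log_{9/8}(S/c)$ actions. Its betting tree therefore has

$$S^{O(1+\log(S/c))}\tag{1}$$

nodes. To remove the dependence on $S$, we must control large pots. It is not enough that they are rare, since their payoffs are correspondingly large.

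**Theorem 3** *Consider two endgames with the same rule satisfying (R). Suppose they differ only in their stacks, and both stacks are at least an integer $M>c$. For every strategy in the first, the same player has a strategy in the second that only raises to totals below $M$, and that increases the best-response value of each attacking hand by at most*

$$8c\,(c/M)^{1/330}.$$

*In particular the two values differ by at most this amount, and the value converges as $S\to\infty$, uniformly over hand distributions.*

Appendices A.3 and A.4 give the proof. It shows that an error made deep in the tree can be exchanged for a smaller error two actions earlier, by adjusting the frequencies and sizes of re-raises. We have not optimized the exponent.

## 4 Application To Equilibrium Computation

### 4.1 Certificates

It is convenient to work with a Legendre transform of the hand values. Conjugate value functions are a familiar tool in games with incomplete information [16].

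A **profile** is a concave, nondecreasing, eventually constant function of $\lambda\in\{0,1,2,\dots\}$. A **certificate** for mass $m$ at node $v$ is a profile $K$ with increments at most $2m$ that satisfies the applicable condition below.

- If $v$ is a fold paying the attacker $p$, then $K\ge pm$.
- If $v$ is a showdown for $d$ chips, then $K(\lambda)\ge m(2\min(\lambda,d)-d)$.
- If the attacker acts, then each child has a certificate $K_a\le K$ for mass $m$.
- If the defender acts, then $K\ge\sum_aK_a$ for certificates at the children whose masses sum to $m$.

Write $K^*(r)=\max_\lambda\,(K(\lambda)-2\lambda r)$.

**Lemma 4** *For every strategy there is a certificate $K$ for mass 1 at the root with $K^*\le V_{\rm root}$. For every such certificate there is a strategy with $V_{\rm root}\le K^*$.*

The proof is given in Appendix A.2.

### 4.2 Exact and Approximate Equilibria

Suppose that the hands are both uniform on $[0,1]$, or have finite supports with rational probabilities. Let $L$ be the length of the input, with all numbers in binary.

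**Theorem 5** *An exact Nash equilibrium of a no-limit endgame can be computed in time $S^{O(1+\log(S/c))}\,\mathrm{poly}(L)$.*

**Theorem 6** *For $0<\epsilon\le1/2$, an $\epsilon c$-Nash equilibrium of a no-limit endgame can be computed in time $2^{O(\log^2(1/\epsilon))}\,\mathrm{poly}(L)$.*

The proofs are in Appendices A.2 and A.5. In both cases the output is a table on a subtree, together with closed-form rules for all other bets. The guarantees hold against every strategy of the full game. The error in Theorem 6 is relative to the initial pot, not to the stack.

## 5 Limits of the Results

Theorem 2 can fail if pots are split. Take the free rule, $c\ge10$, $S\ge2c$, and $\eta=1/(2c+2)$. Player 1 holds an ace with probability $19/20$ and otherwise a king. Player 2 holds a queen with probability $\eta$ and otherwise an ace. Two aces tie. Let $v_0$ be player 1's payoff from an immediate showdown.

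In the reduced game, player 1 secures $v_0$ by checking and then calling only with an ace. This is because a queen that bets earns at most $c/20-(19/20)(9c/8)<-c$.

In the full game, let player 2 always bet one chip after a check, and answer any raise by calling with an ace and folding a queen. Then player 1's ace earns at most $\eta(c+1)$, and her king at most $-c$. Her payoff is at most $v_0+\eta(19-2c)/20<v_0$.

We also make no claim about earlier betting rounds, or about the dependence between hands dealt from one deck. The running times are asymptotic, and their constants are not practical.

## 6 Conclusion

We gave a lossless betting abstraction for no-limit endgames with independent hands and no ties. It reduces the depth of the betting tree to $O(\log S)$ and leads to a quasi-polynomial exact algorithm. We also showed that the value has a deep-stack limit, and that the stack enters the cost of an approximate equilibrium only through its bit length. It remains open whether polynomial time is possible, and whether similar running times can be achieved with split pots and shared decks.

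## A Appendix

Throughout, $x^+=\max(x,0)$.

### A.1 Proof of Theorem 2

Fix a defender's strategy in the reduced game. Consider a closing node of the attacker with stake $d$, mass $m$, and reduced-game hand values $V$. For each small raise $e$ we construct a continuation that holds every hand $r$ to at most $V(r)$. The theorem then follows by backward induction over the reduced tree.

Let $z=dm-V(m)$. Calling shows that $z\le2dm$. If $z\le0$, the defender always folds to the small raise, which gives $dm\le V(m)\le V(r)$.

Otherwise, divide chip amounts by $d$ and masses by $z/d$. In these units,

$$d=z=1,\qquad m\ge\tfrac12,\qquad V(m)=m-1,\qquad 1<e<\min(9/8,S).$$

Put $U(r)=V(r)-V(m)\ge0$.

**Lemma 7** *For all $r\in[0,m]$,*

$$U(r)\ge1-2r,\qquad U(r)\ge\frac{2S}{1+S}-2Sr.\tag{2}$$

*If $S\ge4$, then also*

$$U(r)\ge\tfrac43-8r,\qquad U(r)\ge\tfrac85-16r.\tag{3}$$

**Proof:** Calling gives the first bound. Next consider a raise to $h$ in the reduced game, and let $N$ be the mass that does not fold to it. A hand that loses to everything can raise to $h$ and fold to any re-raise. Hence $m-(1+h)N\le m-1$, that is, $N\ge1/(1+h)$.

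For $h=S$, hand $r$ earns at least $m-N+S(N-2r)$. This gives the second bound.

For general $h$, suppose the defender calls or re-raises to a total $g\ge h$ with mass $n$, of which $q$ beats the attacker. If $n\ge2q$, going to showdown earns $g(n-2q)\ge h(n-4q)$. If $n<2q$, he can limit his loss to $hn$, and $-hn\ge h(n-4q)$. Summing over her actions gives $V(r)\ge m-N+h(N-4r)$, so

$$U(r)\ge\frac{2h}{1+h}-4hr.$$

By (R) we may take $h=2$ and $h=4$. ■

The continuation has two parameters, a legal re-raise $g$ and a mass $\mu$. Set

$$b=\mu\,\frac{g-e}{g+e},\qquad C=\frac1{1+e}-\mu-b,\qquad \nu_h=\frac{2g\mu}{g+h}.$$

Our choices will give $C\ge0$. Going down from her best hand, the defender re-raises to $g$ with mass $\mu$, calls with the next $C$, re-raises to $g$ with the next $b$, and folds the rest. This is possible because $1/(1+e)\le m$. If the attacker raises again, to $h$, she calls with her best mass $\nu_h\le\mu$ and folds the rest.

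**Lemma 8** *Against this continuation, hand $r$ earns at most $V(m)+U_e(r)$, where*

$$U_e(r)=\begin{cases}2eC+\max_{g\le h\le S}2h(\nu_h-r)&\text{if } r\le\mu,\\[2pt] \left(\dfrac{2e}{1+e}-2eb-2er\right)^+&\text{if } r>\mu.\end{cases}$$

**Proof:** The folds contribute $m-1/(1+e)$. The calls contribute $-eC+2e(C-(r-\mu)^+)^+$.

The re-raises contribute $-e(\mu+b)$ if the attacker folds to them. Note that $(e+g)(\mu+b)=2g\mu=(g+h)\nu_h$. So calling the re-raise adds at most $2g(\mu-r)^+$ to this amount. Raising to $h$ adds

$$2g\mu+(h-g)\nu_h-2h\min(r,\nu_h)=2h(\nu_h-r)^+.$$

Finally, $m-1/(1+e)-e(C+\mu+b)=m-1$ and $\nu_g=\mu$. Adding the contributions gives the formula. ■

It remains to choose $g$ and $\mu$ so that $U_e\le U$.

**Case $S\le4$.** Take $g=S$ and $\mu=\dfrac{S+e}{S(1+S)(1+e)}$. Then

$$b=\frac{S-e}{S(1+S)(1+e)},\qquad C=\frac{S-1}{(1+S)(1+e)}.$$

For $r\le\mu$ we get $U_e(r)=2S/(1+S)-2Sr\le U(r)$.

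For $r>\mu$, average the two bounds in (2), with weight $(e-1)/(S-1)$ on the second. This gives $U(r)\ge1+\frac{e-1}{S+1}-2er$. Together with $U\ge0$ this suffices, because

$$1+\frac{e-1}{S+1}-\left(\frac{2e}{1+e}-2eb\right)=\frac{S-e}{(1+S)(1+e)}\left(\frac{2e}S-(e-1)\right)\ge0.$$

**Case $S>4$.** Take $g=4$, which is legal since $g\ge2e$, and $\mu=3/80$. Then

$$2eC=\frac{2e}{1+e}-\frac{3e}{5(4+e)},\qquad 2h\nu_h=\frac{3h}{5(4+h)}.$$

The first expression is positive and increasing on $[1,9/8]$. It is therefore at most $\frac{18}{17}-\frac{27}{205}<\frac{14}{15}$. Hence

$$2eC+2h(\nu_h-r)\le\begin{cases}\frac{14}{15}+\frac25-8r=\frac43-8r&\text{if }4\le h\le8,\\[2pt] \frac{14}{15}+\frac35-16r\le\frac85-16r&\text{if }h\ge8.\end{cases}$$

By (3), this settles $r\le\mu$.

For $r>\mu$, average the bounds $1-2r$ and $\frac43-8r$, with weight $(e-1)/3$ on the second. This gives $U(r)\ge1+\frac{e-1}9-2er$. On $[1,9/8]$ we have

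$$\frac{2e}{1+e}-1-\frac{e-1}9\ \le\ \frac1{17}-\frac1{72}\ <\ \frac9{200}\ \le\ \frac3{40}\cdot\frac{e(4-e)}{4+e}=2eb.$$

The first inequality holds because its left side is increasing. The last is equivalent to $(e-1)(5e-12)\le0$. Thus $U_e\le U$ in all cases. ■

### A.2 Proofs of Lemma 4 and Theorem 5

**Proof (of Lemma 4):** Given a strategy, put

$$K_v(\lambda)=\min_{0\le r\le m_v}\,(V_v(r)+2\lambda r).$$

This is a profile with increments at most $2m_v$. It is constant for $\lambda\ge S$, and $K_v^*\le V_v$. The conditions at terminal nodes hold with equality. At an attacker's node, $V_v\ge V_{va}$ gives $K_v\ge K_{va}$. At a defender's node,

$$V_v(r)+2\lambda r=\sum_a(V_{va}(r_a)+2\lambda r_a)\ge\sum_aK_{va}(\lambda).$$

For the converse, we show by induction that a certificate for mass $m$ gives a strategy with $V\le K^*$ for any atomless range of mass $m$. This is immediate at terminal nodes and at the attacker's nodes.

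At a defender's node, let $y_{a,0}=m_a$, and let $y_{a,\lambda}=(K_a(\lambda)-K_a(\lambda-1))/2$ for $\lambda\ge1$. These numbers are nonincreasing in $\lambda$ and eventually zero. Let $y_\lambda=\sum_ay_{a,\lambda}$. Of the hands at positions between $y_{\lambda+1}$ and $y_\lambda$ from the top of her range, the defender assigns mass $y_{a,\lambda}-y_{a,\lambda+1}$ to action $a$.

If $r\in[y_{\lambda+1},y_\lambda]$, then $r_a\in[y_{a,\lambda+1},y_{a,\lambda}]$ for every $a$. So the same $\lambda$ attains each maximum $K_a^*(r_a)$, and

$$V(r)\le\sum_aK_a^*(r_a)=\sum_aK_a(\lambda)-2\lambda r\le K^*(r).\qquad■$$

**Proof (of Theorem 5):** On the reduced tree, take as variables the masses $m_v$ and the numbers $K_v(\lambda)$ for $0\le\lambda\le S$. The conditions defining certificates are linear in these variables.

Let $2y_\lambda$ be the increments of the root certificate $K$. Let $r$ be the conditional probability that the attacker's hand is beaten, given that hand. By concavity,

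$$\mathbf E[K^*(r)]=K(0)+2\sum_{\lambda=1}^S\mathbf E[(y_\lambda-r)^+].$$

By Lemma 4, minimizing this gives an optimal strategy in the reduced game. For finite supports the problem is a linear program. For uniform hands the objective is $K(0)+\sum_\lambda y_\lambda^2$, and a convex quadratic program with rational data can be solved exactly in polynomial time [17]. The size bound (1) gives the running time.

Theorem 2 extends the result to the full game. The extension needs only the numbers $m_v$ and $V_v(m_v)$, and the latter are computed from the masses by backward induction. ■

### A.3 Defenses and Replies

For Theorem 3 we need a form of certificate that does not depend on the mass. We define two sets of profiles, by induction from the leaves.

- Let $w$ be a defender's node at which the attacker's total is $e$. A **reply** at $w$ is a convex combination of the **pure call** $2\min(\lambda,e)$ and of functions $(e+g)J$, where $J$ is a defense at a child of $w$ with stake $g$. The pure call is omitted if $w$ is the root.
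- Let $v$ be an attacker's closing node with stake $d$. A **defense** at $v$ is a profile $J$ such that $J(\lambda)=\lambda/d$ for $\lambda\le d$, and such that each legal raise $e$ has a reply $H\le(d+e)J$.

Both sets are convex. The function $\min(\lambda/d,2)$ is always a defense, using only pure calls. Every defense satisfies $\min(\lambda/d,1)\le J\le\lambda/d$. It follows that every reply satisfies

$$H(0)=0,\qquad H(\lambda)\le2\lambda,\qquad H(2e)\ge2e.\tag{4}$$

**Lemma 9** *Consider the following functions, where $d$ is the defender's total.*

*(i) At a defender's node with attacker's total $e$: the functions $dm-(d+e)N+NH$, where $0\le N\le m$ and $H$ is a reply.*

*(ii) At an attacker's closing node with attacker's total $a$: the functions $dm-z+zJ$, where $0\le z\le(a+d)m$ and $J$ is a defense.*

*In each case these functions are certificates for mass $m$, and every certificate for mass $m$ is bounded below by one of them.*

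**Proof:** We use induction from the leaves.

(i) Fold mass $m-N$, and divide $N$ among the other actions according to the weights in $H$. At a child with stake $g$ and mass $m_g$, use (ii) with $z=(e+g)m_g$. The certificates of the children then sum to the stated function.

Conversely, the certificate at such a child is at least some $gm_g-z_g+z_gJ_g$. Put $m_g'=z_g/(e+g)\le m_g$. Then

$$gm_g-z_g=g(m_g-m'_g)-em'_g\ge d(m_g-m'_g)-em'_g.$$

Sum over all children, and let $N$ be the mass sent to an immediate showdown plus $\sum_gm'_g$.

(ii) The stated function has increments at most $z/d\le2m$. It is at least $-am$, which covers folding. It is at least $dm-2dm(1-\min(\lambda/d,1))$, which covers calling. A raise to $e$ is covered by (i) with $N=z/(d+e)$.

Conversely, let $K$ be a certificate and put $z=dm-K(0)$. Folding shows that $z\le(a+d)m$. If $z\le0$, then $K\ge dm$ and we are done.

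Otherwise let $J=\min((K-K(0))/z,\ \lambda/d)$. Calling gives $K(d)\ge dm$, so by concavity $J=\lambda/d$ for $\lambda\le d$. For a raise to $e$, part (i) gives $K\ge dm-(d+e)N+NH$. Setting $\lambda=0$ shows that $(d+e)N\ge z$. For $\lambda\ge d$ we also have $K\ge dm$. Average these two bounds, with weight $z/((d+e)N)$ on the first, to get

$$K(\lambda)\ge dm-z+\frac{zH(\lambda)}{d+e}\qquad(\lambda\ge d).$$

By (4), $H/(d+e)\le\lambda/d$ for all $\lambda$. Hence $H\le(d+e)J$, and $J$ is a defense. ■

By (R) and (4), a defense with stake $d$ satisfies

$$J(2h)\ge\frac{2h}{d+h}\qquad\text{for all integers } h\in[2d,S].\tag{5}$$

Concavity then gives $J\ge\frac{2h}{d+h}\min(\frac\lambda{2h},1)$. Therefore

$$\frac{2\min(\lambda,e)}{d+e}\le J(\lambda)+\frac{2d}{d+h}\qquad\text{for all } e\ge2h.\tag{6}$$

In words, a pure call is nearly good enough against a very large raise.

Write a reply as

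$$H=2C\min(\lambda,e)+\sum_g2g\mu_gJ_g,\qquad C+\sum_g\frac{2g\mu_g}{e+g}=1,\tag{7}$$

and put $\mu=\sum_g\mu_g\le1-C$. We call $2g\mu_g/(e+g)$ the **weight** of the re-raise to $g$. The next lemma says that frequent re-raises are unnecessary.

**Lemma 10** *Let $J$ be a defense with stake $d$, and let $e$ be a legal raise. There is a reply $H\le(d+e)J$ with*

$$\frac{2e\mu}{d+e}\le\frac{17}{18}\min\left(1,\frac{17d}e\right).$$

**Proof:** Fix a nonnegative integer $\lambda_0<e$, and let

$$u=\frac{(2e-(d+e)J(\lambda_0))^+}{2(e-\lambda_0)}.$$

We first show that we can have $\mu\le u$. Start from any reply $H\le(d+e)J$. If $\mu>u$, move weight from re-raises to the pure call, smallest sizes first, until $\mu=u$. Let $g_1$ be the last size affected.

For $\lambda\ge g_1$ the reply has not increased, because $(e+g)J_g(\lambda)\ge2e$ whenever $g\le\lambda$. For $\lambda\le g_1$ the new reply is $2C\min(\lambda,e)+2u\lambda$, with $C\le1-u$. The line $2Ce+2u\lambda$ is at most $(d+e)J$ at $g_1$. It is also at most $(d+e)J$ at $\lambda_0$, by the choice of $u$. Concavity of $J$ now gives $H\le(d+e)J$ on $[e,g_1]$. The same holds on $[0,e]$, where $H$ is linear and $H(0)=0$.

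If $e\le17d$, take $\lambda_0=d$. Then $u=1/2$, and $2e\mu/(d+e)\le17/18$.

If $e>17d$, take $\lambda_0=2h$ with $h=\lfloor e/4\rfloor$. By (5),

$$\frac{2e\mu}{d+e}\le\frac{4d}{d+h}\le\frac{16d}e\le\frac{17}{18}\cdot\frac{17d}{e}.\qquad■$$

### A.4 Proof of Theorem 3

Let $\alpha=1/110$ and $\delta(x)=(80x/M)^\alpha$. Note that $\delta(x)$ is increasing and $\delta(x)/x$ is decreasing. Call a node **shared** if both totals are below $M$. By (R), such nodes belong to both games.

**Lemma 11** *The following hold, and the resulting defenses and replies only use re-raises below $M$.*

*(a) If $J$ is a defense of the first game at a shared node with stake $d$, then $\tilde J=\min(J+\delta(d),\lambda/d)$ is a defense of the second game.*

*(b) If $H$ is a reply (7) of the first game at a shared node other than the root, and $e<M/20$, then the second game has a reply $\tilde H\le H+2e\mu\,\delta(20e)$.*

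**Proof:** We use induction from the deepest shared nodes.

(b) We modify each term $2g\mu_gJ_g$ so that the reply increases by at most $2e\mu_g\delta(20e)$.

*Suppose $g\le20e$.* Replace $J_g$ by $\tilde J_g$. Move the fraction $\rho=\min\left(1,\delta(g)\frac{g+e}{g-e}\right)$ of its weight to the pure call.

For $\lambda\ge g$ we have $J_g\ge1$, so the change is at most

$$2g\mu_g\left((1-\rho)\delta(g)-\rho\,\frac{g-e}{g+e}\right)\le0.$$

For $\lambda\le g$ we have $\tilde J_g=J_g=\lambda/g$, so the change is

$$2g\mu_g\rho\left(\frac{2\min(\lambda,e)}{e+g}-\frac\lambda g\right)\le2e\mu_g\rho\,\frac{g-e}{g+e}\le2e\mu_g\delta(20e).$$

*Suppose $g>20e$.* Let $\bar g=\min(g,M)$, $g'=\lfloor\bar g/4\rfloor$, and $\rho=\min(1,2\delta(\bar g))$. The re-raise to $g'$ is legal, since $5e\le g'<M$. If $g\ge M$, then $\rho=1$.

Keep $(1-\rho)\mu_g$ at size $g$, with the defense $\tilde J_g$. Put $\rho\mu_g$ at size $g'$, with the defense $\min(\lambda/g',2)$. For $\lambda\le g$, the new terms total at most $2\mu_g\lambda=2g\mu_gJ_g$. For $\lambda\ge g$, they total at most

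$$2g\mu_g\big((1-\rho)(J_g+\delta(\bar g))+\rho/2\big)\le2g\mu_gJ_g.$$

Their combined weight falls short of the original weight by at most

$$\frac{2e\rho\mu_g}{e+g'}\le\frac{16e\mu_g\,\delta(\bar g)}{\bar g}\le\mu_g\delta(20e).\tag{8}$$

Give this weight to the pure call, which is at most $2e$. Finally, terms with equal sizes combine by convexity.

(a) The function $\tilde J$ is a profile and equals $\lambda/d$ for $\lambda\le d$. By (4), it suffices to find, for each raise $e$ of the second game, a reply that is at most $(d+e)(J+\delta(d))$.

If $d\ge M/80$, then $\delta(d)\ge1$ and $\tilde J\ge\min(\lambda/d,2)$, so pure calls suffice. Now let $d<M/80$.

If $e\ge M/20$, use the pure call and apply (6) with $h=\lfloor M/40\rfloor$. The error is at most $80d/M\le\delta(d)$.

If $e<M/20$, take the reply of Lemma 10 and apply (b). After division by $d+e$, the error is at most

$$\frac{17}{18}\min\left(1,\frac{17d}e\right)\delta(20e)\le\frac{17}{18}\,\delta(340d)=\frac{17}{18}\,340^\alpha\,\delta(d)<0.996\,\delta(d).\tag{9}$$

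■

**Proof (of Theorem 3):** Let $T=(M/c)^{\alpha/3}$, so that the claimed bound is $8c/T$. If $T<4$, always folding suffices, because best-response values at the root are at least $-c$. Assume $T\ge4$. Then $cT<M/20$.

Let $K$ be the root certificate that Lemma 4 gives for the original strategy. By the same lemma, it suffices to find a root certificate of the second game that is at most $K+8c/T$ and only uses raises below $M$.

*Suppose the defender is player 1.* Lemma 9 gives $K\ge c-2cN+NH$, where $H$ has the form (7) with $e=c$ and $C=0$. For $g\le20c$, replace $J_g$ by $\tilde J_g$. This costs at most $40c\mu_g\delta(20c)$. For $g>20c$, use the second modification in the proof of Lemma 11(b), but fold the missing weight. By (8), this costs at most $2c\mu_g\delta(20c)$. The total cost is at most

$$40c\,\delta(20c)=40c\cdot1600^\alpha\,T^{-3}\le8c/T.$$

*Suppose the defender is player 2.* Consider an opening action of the second game with total $e\ge c$.

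If $e\le cT$, Lemma 9 gives $K\ge c-(c+e)N+NH$ in the first game. Apply Lemma 11(b) to $H$. The cost is at most

$$2cT\,\delta(20cT)=2c\cdot1600^\alpha\,T^{\alpha-2}\le8c/T.$$

If $e>cT$, let $z=c-K(0)$. Applying Lemma 9 after the opening check shows that $z\le2c$. If $z\le0$, the defender folds. Otherwise she calls with mass $z/(c+e)$ and folds the rest, which has the certificate

$$K(0)+\frac{2z\min(\lambda,e)}{c+e}.$$

To compare this with $K$, let $h=\lfloor cT/2\rfloor\ge2c$. For the opening raise to $h$ in the first game, Lemma 9 gives $K\ge c-(c+h)N+NH$. Setting $\lambda=0$ shows that $N\ge z/(c+h)$. Setting $\lambda=2h$ and using (4) gives $K(2h)\ge c+(h-c)N$.

Thus $(K-K(0))/z$ satisfies (5) for this $h$ with $d=c$, and so it satisfies (6). The cost is at most $2cz/(c+h)\le8c/T$.

Hence $K+8c/T$ is a root certificate of the second game. Applying the result to an optimal strategy of each player gives the statement about values. ■

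### A.5 Proof of Theorem 6

It suffices to achieve error $O(\epsilon c)$.

**Coarser chips.** We first reduce to $c=O(1/\epsilon)$. If $\epsilon c<1$, this already holds. Otherwise let $s=\lfloor\epsilon c\rfloor$, and form the endgame with

$$\hat c=\lceil c/s\rceil,\qquad\hat S=\hat c+\lceil(S-c)/s\rceil,\qquad\hat B=\lceil B/s\rceil.$$

A total $k$ in this game stands for the real total $\phi(k)=\min(c+(k-\hat c)s,S)$. The defender plays a coarse strategy by raising to $\phi(k)$ in place of $k$. She reads an attacker's total $e$ as the least $k$ with $\phi(k)\ge e$.

Measured in real chips, this rounding only enlarges his increments and only shrinks hers, apart from all-in raises, which are always legal. So under either rule his legal raises remain legal in the coarse game, and her coarse raises are legal in the real game. Each real payoff is within $2s$ of $s$ times the coarse payoff. The reduction therefore costs $O(\epsilon c)$.

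**A shorter stack.** Now let $c=O(1/\epsilon)$ and $M=\lceil c\,\epsilon^{-330}\rceil$. If $S\le M$, apply Theorem 5.

Otherwise solve the reduced game with stack $M$ exactly. Transfer both optimal strategies to the reduced game with stack $S$ by Theorem 3, and extend them by Theorem 2. Each player's guarantee worsens by at most $8\epsilon c$, so the result is a $16\epsilon c$-Nash equilibrium.

**Running time.** By (1), the reduced tree with stack $M$ has $2^{O(\log^2(1/\epsilon))}$ nodes. The constructions in Lemmas 4, 9, 10, and 11 take polynomially many arithmetic operations in this size.

The transferred strategy answers every raise to $e\ge M$ by calling with its best mass $z/(d+e)$, where $z$ is one number stored at the node. These raises need not be listed. All of them give the worst hand the same payoff $dm-z$, so the values $V_v(m_v)$ needed for Theorem 2 can be computed without listing them either.

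The slack in (9) and in the estimates at the root allows $\delta$ to be replaced by rationals in $[\delta,1.001\delta]$. Bit lengths grow by at most a factor polynomial in $M$ at each of the $O(\log M)$ levels. The total time is therefore $2^{O(\log^2(1/\epsilon))}\,\mathrm{poly}(L)$. ■
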